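# Estimation with Incompletely Specified Loss Functions (How Much Improvement Is Possible)

Claude

*Autonomous unpublished manuscript*

A fixed number $p\ge3$ of location parameters are to be estimated under weighted squared error loss, and the weights are known only to lie within a factor $K$ of one another. Brown showed that the usual estimator can still be improved, and left open the size of the improvement. For independent errors with known densities and finite variances, we show that the largest fraction of the risk which can be saved throughout a fixed cube (of side at least two standard deviations), with no increase in risk anywhere, has exact order $K^{-a_p}$. Here $a_3$ is the golden ratio, and $a_p$ decreases to one. An explicit estimator attains this order. For normal errors the largest saving at a single point has exact order $K^{-a_p}(\log 2K)^{1/2}$. We also obtain Brown's admissibility criterion, slightly corrected, with no moments beyond the second.

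## 1. INTRODUCTION

Let $X_1,\dots,X_p$ be independent measurements with unknown means $\mu_1,\dots,\mu_p$ and unit variances, and let an estimate $\delta$ incur the loss

$$L_c(\mu,\delta)=\sum c_i(\delta_i-\mu_i)^2. \tag{1.1}$$

If the errors are normal, $p\ge3$, and positive weights $c_i$ are given, then the usual estimator $\delta_0(x)=x$ is inadmissible (Stein [12], James and Stein [9], Brown [4]). But the better estimators depend on the weights, and the weights may be in dispute. Think of several laboratories which propose to analyze their data jointly.

*Case 1.* Each laboratory insists that its own risk must not increase. Then nothing can be gained over $\delta_0$.

*Case 2.* The laboratories agree that no weight should exceed $K$ times any other. Brown [5] proved that, however large $K$ is, some estimator improves on $\delta_0$ under all these losses at once.

Brown's main theorem [5, Theorem 2] is a criterion of this kind for an arbitrary class of weights. It is qualitative. His better estimator involves a randomization constant which is not specified, and he expressly leaves aside the question of how much improvement is possible. The laboratories in Case 2 need to know just this.

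Spherically symmetric estimators do not answer the question, since they give no improvement once $K\ge p-1$ ([5, Theorem 3]; see also Bock [3]). Classes of quadratic losses were studied further by Shinozaki [11] and by Lin and Mousa [10], and classes of nonquadratic losses by Hwang [8]. We know of no earlier determination of the order of the best improvement.

We find that this order is $K^{-a_p}$, where

$$a_p=\frac1{\tau-1},\qquad \tau^{p-1}=1+\tau+\cdots+\tau^{p-2},\qquad 1<\tau<2. \tag{1.2}$$

Thus $a_3=(1+\sqrt5)/2\approx1.618$, $a_4\approx1.191$, $a_5\approx1.078$, and $a_p\downarrow1$.

Section 2 defines the improvement, and Section 3 develops the basic inequalities. Section 4 contains the main result. It gives the exact order of the improvement over a cube, both in Case 2 and for wider classes in which only the largest few weights are comparable. It also gives the admissibility criterion for every class of weights. The errors need only be independent, with known densities and finite variances. The extension to nonnormal errors outlined in [5, Section 6] asks for five moments.

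Section 5 finds the best improvement at a single point when the errors are normal. Section 6 treats normal errors with unknown variances, where three degrees of freedom per coordinate turn out to suffice for every $K$.

## 2. MEASURING THE IMPROVEMENT

Except in Section 6, $X_i=\mu_i+Z_i$ for $i=1,\dots,p$, where $p\ge3$ and the $Z_i$ are independent with known densities, mean zero and variance one. Known variances $\sigma_i^2$ are handled by dividing $X_i$ by $\sigma_i$ and replacing $c_i$ by $c_i\sigma_i^2$. By convexity we need consider only nonrandomized estimators.

Write $\delta(x)=x-h(x)$ and put

$$Q_i(\mu)=E\,h_i^2(\mu+Z),\qquad \Delta_i(\mu)=1-E_\mu(\delta_i-\mu_i)^2\le1 .$$

If $\Delta_i$ is bounded then so is $Q_i$, and

$$\Delta_i(\mu)=2E\,Z_ih_i(\mu+Z)-Q_i(\mu). \tag{2.1}$$

The saving in risk under (1.1) is $\Delta_c=\sum c_i\Delta_i$, terms with $c_i=0$ being omitted.

Let $\mathcal C$ be a nonempty set of nonzero vectors with nonnegative coordinates. Call $\delta$ *safe* for $\mathcal C$ if $\Delta_c(\mu)\ge0$ for all $\mu$ and all $c\in\mathcal C$. As in [5], $\delta_0$ is *inadmissible relative to* $\mathcal C$ if some safe $\delta$ has $\Delta_c(\mu)>0$ for some $\mu$ and some $c\in\mathcal C$. For $R\ge0$ define

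$$G(\mathcal C,R)=\sup_{\delta\text{ safe}}\ \inf_{c\in\mathcal C}\ \inf_{\mu\in[-R,R]^p}\ \Delta_c(\mu)\Big/\sum c_i .$$

This is the largest fraction of the risk which can be saved throughout a cube, whichever loss is the right one. The center of the cube is immaterial, and $G$ can only decrease as $\mathcal C$ grows.

Let $c^{(1)}\ge\dots\ge c^{(p)}$ be the ordered coordinates of $c$. For $3\le r\le p$ and $K\ge1$ let

$$\mathcal C_r(K)=\{c\ne0:\ c_i\ge0\text{ for all }i,\ \ c^{(1)}\le Kc^{(r)}\}.$$

Case 2 is $\mathcal C_p(K)$. The classes $\mathcal C_3(K)$ are those to which the inadmissibility proof in [5] reduces. Given $r$, we write $m=r-1$ and $a=a_r$, and let $\tau$ be the corresponding root in (1.2). Since $\sum_{j=1}^m\tau^{-j}=1$, we have $\tau=2-\tau^{-m}$ and $1<a\le a_3<2$.

## 3. THE FUNDAMENTAL INEQUALITIES

One sequence of scales governs both the estimator and the proof that its order cannot be bettered.

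**Proposition 1:** There are numbers $\ell_k$, with $\ell_k=0$ for $k\le0$ and $\ell_1=a$, such that $0\le\ell_{k+1}-\ell_k\le a$ for all $k$ and

$$\ell_{k+1}=\ell_k+\cdots+\ell_{k-m+1}+a-k,\qquad k\ge0. \tag{3.1}$$

*Proof:* Let $\theta_i=1-\tau^{i-m}$, so that $1/a=\theta_0>\theta_1>\dots>\theta_m=0$. Define $\ell_1,\ell_2,\dots$ successively by

$$\sum_{i=0}^{m-1}\theta_i\ell_{k-i}=k,\qquad k\ge0 .$$

The differences $d_k=\ell_k-\ell_{k-1}$ satisfy $d_1=a$ and

$$\theta_0d_k=\sum_{i=1}^m(\theta_{i-1}-\theta_i)d_{k-i},\qquad k\ge2 .$$

So each later difference is a weighted average of earlier ones, and lies in $[0,a]$. Since $\theta_{i+1}=\tau\theta_i-(\tau-1)$, the defining equations at $k+1$ and $k$ give

$$k+1=(\tau-1)\ell_{k+1}+\tau k-(\tau-1)\sum_{i=0}^{m-1}\ell_{k-i}.$$

This is (3.1). ∎

For $L>0$ and a vector $s$ of positive scales, put

$$q_L(t)=\frac{L}{L^2+t^2},\qquad u_s(x)=\prod_j\frac1{1+x_j^2/s_j^2}.$$

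We write $u_R$ when every $s_j=R$. Note that $u_s$ increases with each $s_j$.

*The Shrinkage Functions:* Fix $r$, $K\ge1$, $R\ge1$ and $\epsilon>0$. Let

$$\Lambda=3pK,\qquad L_n=R\Lambda^{\ell_n},\qquad f_n=\epsilon R^{p-2}\Lambda^{-a}(3K/2)^{n-1}.$$

A *word* is a finite sequence of letters from $\{1,\dots,p\}$ in which each letter differs from the $m$ letters before it (or from all of them, if there are fewer). For a word $w$, let $s_j(w)=L_t$, where $t$ is the last position of $j$ in $w$, and $t=0$ if $j$ does not occur. Put $U_w(x)=\prod_jq_{s_j(w)}(x_j)$. For the empty word this is $R^{-p}u_R$.

Suppose $w$ has length $|w|=n\ge1$ and ends in $i$. Let $w^-$ be $w$ without its last letter, and define

$$g_w(x)=\Big[\arctan\frac{x_i}{s_i(w^-)}-\arctan\frac{x_i}{L_n}\Big]\prod_{j\ne i}q_{s_j(w)}(x_j).$$

With each sum taken over the words ending in $i$, set

$$H_i=\sum f_{|w|}\,g_w,\qquad P_i=\sum f_{|w|}\,U_{w^-},\qquad N_i=\sum f_{|w|}\,U_w. \tag{3.2}$$

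**Proposition 2:** The series (3.2) converge uniformly to bounded functions, and

$$\partial_iH_i=P_i-N_i,\qquad H_i^2\le5\epsilon N_i. \tag{3.3}$$

If $1\le M\le K$ and $c\in\mathcal C_r(K/M)$, then

$$\sum c_i(2P_i-3MN_i)\ \ge\ 2\epsilon\Lambda^{-a}R^{-2}\,u_R\sum c_i. \tag{3.4}$$

*Proof:* Let $w$ have length $n$ and end in $i$, and let $A_w=\prod_{j\ne i}s_j(w)$. The last $\min(n,m+1)$ letters of $w$ are distinct. Hence, by (3.1),

$$A_w\ge R^{p-1}\Lambda^{\ell_{n-1}+\cdots+\ell_{n-m}}=R^{p-2}L_n\Lambda^{n-1-a},$$

and so

$$f_nL_n/A_w\le\epsilon(2p)^{1-n}. \tag{3.5}$$

At most $p^{n-1}$ words of length $n$ end in $i$. Also $|g_w|\le\pi/(2A_w)$ and $U_w\le1/(A_wL_n)$. Thus (3.5) gives the assertion about convergence for $H_i$ and $N_i$. It follows for $P_i$ because $f_n=(3K/2)f_{n-1}$. Since $\partial_ig_w=U_{w^-}-U_w$, the first part of (3.3) holds.

Because $s_i(w^-)\le L_n$, the bracket in $g_w$ has absolute value at most

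$$\operatorname{arccot}(|x_i|/L_n)\le(\pi/2)(1+x_i^2/L_n^2)^{-1/2}.$$

Hence $g_w^2\le(\pi^2/4)(L_n/A_w)U_w$. The numbers $\frac12(2p)^{1-|w|}$ sum to at most one over the words ending in $i$. The Cauchy–Schwarz inequality and (3.5) therefore give

$$H_i^2\le\sum2(2p)^{|w|-1}f_{|w|}^2\,g_w^2\le(\pi^2/2)\epsilon N_i\le5\epsilon N_i .$$

Finally, collect terms on the left of (3.4). The empty word contributes exactly the right side. For a word $w$ of length $n\ge1$ ending in $i$, the coefficient of $U_w$ is

$$3f_n\Big(K\sum_{j:\ wj\text{ is a word}}c_j-Mc_i\Big).$$

At most $r-1$ letters are excluded from this sum, so the sum is at least $c^{(r)}\ge Mc_i/K$. The coefficient is therefore nonnegative. ∎

*Averages of the Risk:* In the other direction we use Blyth's method [2], with the Cauchy weights used by Stein [13]. Put

$$B_s(x)=E\,u_s(x-Z),\qquad J_{i,s}(x)=E\,Z_iu_s(x-Z).$$

If $\Delta_i$ is bounded, then (2.1) and Fubini's theorem give

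$$\int u_sQ_i=\int h_i^2B_s,\qquad \int u_s\Delta_i=\int(2h_iJ_{i,s}-h_i^2B_s). \tag{3.6}$$

**Proposition 3:** Let $\kappa_0=16\pi^p$. If $s_i\ge1$ and $\Delta_i$ is bounded, then

$$\int u_s\big(\Delta_i+\tfrac12Q_i\big)\le2\int\frac{J_{i,s}^2}{B_s}\le\frac{\kappa_0}{s_i}\prod_{j\ne i}s_j. \tag{3.7}$$

*Proof:* The first inequality follows from (3.6) by completing the square. For the second, let $L=s_i$ and $v(t)=(1+t^2/L^2)^{-1}$. Then

$$v(t-z)-v(t)=v(t)v(t-z)\,z(2t-z)/L^2,$$

and $|2t-z|\le L\{v(t)^{-1/2}+v(t-z)^{-1/2}\}$. Since $v\le1$, it follows that

$$|v(t-z)-v(t)|\le(2|z|/L)\{v(t)v(t-z)\}^{1/2}.$$

Using $EZ_i=0$, $EZ_i^2=1$ and the Cauchy–Schwarz inequality, we obtain

$$\{EZ_iv(t-Z_i)\}^2\le4L^{-2}v(t)\,EZ_i^2v(t-Z_i). \tag{3.8}$$

By Jensen's inequality, $Ev(t-Z_i)\ge\{1+(t^2+1)/L^2\}^{-1}\ge v(t)/2$. Hence

$$\int\frac{\{EZ_iv(t-Z_i)\}^2}{Ev(t-Z_i)}\,dt\le8L^{-2}\int v=8\pi/L .$$

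By independence $\int J_{i,s}^2/B_s$ is a product of one-dimensional integrals, and each coordinate $j\ne i$ contributes the factor $\pi s_j$. ∎

## 4. THE MAIN RESULT

We first iterate (3.7). Suppose that $p=r$ and that $\delta$ is safe for $\mathcal C_p(K)$. Let $D=\sum\Delta_i^+$. At a given $\mu$, take $c_i=K$ where $\Delta_i<0$ and $c_i=1$ elsewhere. This shows that

$$K\sum\Delta_i^-\le D\le p. \tag{4.1}$$

In particular every $\Delta_i$ is bounded. Write $I(s)=\int u_sD$.

**Proposition 4:** In this situation let $K\ge2p$ and $\Gamma=K/(2p)$. If $0\le\lambda\le1$ and $\rho\ge\Gamma^{-a}$, then

$$I(\rho\Gamma^{\lambda a},\rho,\dots,\rho)\le2p\kappa_0\,\rho^{p-2}\,\Gamma^{\lambda-a}.$$

*Proof:* Let $e_k=\lambda\ell_{k+1}+(1-\lambda)\ell_k$ and $R_k=\rho\Gamma^{e_k}$. The $R_k$ are nondecreasing, and $R_k\ge1$ for $k\ge1$. By (3.1),

$$R_kR_{k-1}\cdots R_{k-m+1}/R_{k+1}=\rho^{p-2}\Gamma^{k+\lambda-a},\qquad k\ge0. \tag{4.2}$$

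Let $I_k$ be the maximum of $I(s)$ over the rearrangements $s$ of $(R_k,\dots,R_{k-m})$. We must bound $I_0$.

Given such an $s$ and an index $i$, put $R_{k+1}$ in place $i$. If the entry $R_{k-m}$ was in another place, replace it by the old $s_i$. The result $s'$ is a rearrangement of $(R_{k+1},\dots,R_{k+1-m})$, and $s'\ge s$ in every coordinate. By (3.7), (4.1) and (4.2),

$$\int u_s\Delta_i^+\le\int u_{s'}(\Delta_i+\Delta_i^-)\le\kappa_0\rho^{p-2}\Gamma^{k+\lambda-a}+I_{k+1}/K .$$

Summing over $i$ gives $I_k\le p\kappa_0\rho^{p-2}\Gamma^{k+\lambda-a}+I_{k+1}/(2\Gamma)$. Therefore

$$I_0\le2p\kappa_0\rho^{p-2}\Gamma^{\lambda-a}+(2\Gamma)^{-n}I_n,\qquad n\ge1 .$$

It remains to dispose of the last term. For $s=(R_n,\dots,R_n)$, (3.7) and (4.1) give $I(s)\le p\kappa_0R_n^{p-2}+I(s)/2$. As $I(s)$ is finite, $I_n\le I(s)\le2p\kappa_0R_n^{p-2}$. The ratios $R_{k+1}/R_k$ lie in $[1,\Gamma^a]$, so (4.2) shows that $R_n^{p-2}=O(\Gamma^n)$ as $n\to\infty$. Hence $(2\Gamma)^{-n}I_n\to0$. ∎

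**Theorem 1:** Let the errors be independent, with known densities, mean zero and variance one. Let $3\le r\le p$, $K\ge1$ and $R\ge1$.

(a) For every $\mathcal C\subset\mathcal C_r(K)$,
$$G(\mathcal C,R)\ge\kappa_1K^{-a_r}R^{-2},$$
where $\kappa_1>0$ depends only on $p$ and the error distributions. The estimator (4.4) below achieves this bound.

(b) With $\kappa_2=32\pi^r(2r)^{a_r}$,
$$G(\mathcal C_r(K),R)\le\kappa_2K^{-a_r}R^{-2}.$$

(c) Let $\mathcal C$ be arbitrary. Then $\delta_0$ is inadmissible relative to $\mathcal C$ if and only if there are a set $S$ of at least three indices and a number $K'<\infty$ such that the restrictions $c_S$ of the vectors $c\in\mathcal C$ are not all zero and all satisfy $c_S^{(1)}\le K'c_S^{(3)}$.

*Interpretive Remarks:* Taking $r=p$ gives the exact order in Case 2. Taking $r=3$ makes Brown's theorem quantitative in the constant $B'=\sup_{c}c^{(1)}/c^{(3)}$ of his proof. Every class with $B'<\infty$ admits an improvement of order at least $(B')^{-(1+\sqrt5)/2}$, and no smaller exponent is valid for all classes.

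The construction suggests where the exponent comes from. Shrinking one coordinate saves risk on a box and creates a deficit on a longer box. Other coordinates must repay that deficit $K$-fold, which creates a further deficit. The term $Q_i$ in (2.1) limits the length of each new box in terms of its cross section. Equation (3.1) is the borderline at which this process can continue forever.

Part (c) differs in one respect from the criterion printed in [5]. There the cone generated by $\mathcal C$ is closed before restriction to $S$, whereas the closure must be taken afterward. For example, let $\mathcal C=\{(1,t,t^2,t^2):0<t\le1\}$. In the closed convex cone generated by $\mathcal C$, the last three coordinates are all zero or all positive. The printed criterion therefore predicts inadmissibility, but by (c) $\delta_0$ is admissible. Cases 1 and 2 are unaffected.

*Proof of (a):* For normal errors one may take $h=H$ with $\epsilon=1/5$. Stein's identity [14] and (3.3) give $\Delta_i\ge E(2P_i-3N_i)(\mu+Z)$, and (3.4) applies.

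For general errors we use the zero-bias transform of Goldstein and Reinert [7], which Fathi, Goldstein, Reinert and Saumard [6] applied to shrinkage estimation. Define the distribution of $Z_i^*$ by

$$E\psi(Z_i^*)=E\Big\{Z_i^2\int_0^1\psi(yZ_i)\,dy\Big\}.$$

Then $EZ_i\psi(Z_i)=E\psi'(Z_i^*)$ whenever $\psi$ has a bounded continuous derivative. We claim that, for all $t$ and all $L\ge1$,

$$Eq_L(t+Z_i)\le M_0\,Eq_L(t+Z_i^*),\qquad M_0=e+\frac{e^2}{\min_jE\min(Z_j^2,|Z_j|)}. \tag{4.3}$$

Indeed, $\psi(z)=q_L(t+z)$ satisfies $|(\log\psi)'|\le1$. Hence $z^2\int_0^1\psi(yz)\,dy$ is always at least $e^{-1}\min(z^2,|z|)\psi(0)$, and it is at least $e^{-1}\psi(z)$ when $|z|\ge1$. When $|z|<1$ we have $\psi(z)\le e\psi(0)$. Taking expectations proves (4.3).

We now randomize the origin as in [5], but with a different distribution for each coordinate of the estimator. Let $W^{(i)}$ be independent of $Z$, with independent coordinates. Its $i$th coordinate is distributed as $Z_i$, and its $j$th as $Z_j^*$ for $j\ne i$. Take $\epsilon=1/(5M_0)$ in (3.2), and define

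$$\delta_i(x)=x_i-h_i(x),\qquad h_i(x)=E\,H_i(x+W^{(i)}). \tag{4.4}$$

Let $V$ have independent coordinates, the $j$th distributed as the independent sum $Z_j+Z_j^*$. If $Z_i$ is replaced by $Z_i^*$ in $Z+W^{(i)}$, the result has the distribution of $V$, *whatever the value of $i$*. Hence

$$EZ_ih_i(\mu+Z)=E(P_i-N_i)(\mu+V).$$

By Jensen's inequality, (3.3), and (4.3) applied to each term of $N_i$,

$$Q_i(\mu)\le5\epsilon\,EN_i(\mu+Z+W^{(i)})\le EN_i(\mu+V).$$

Thus $\Delta_i\ge E(2P_i-3N_i)(\mu+V)$. By (3.4) with $M=1$,

$$\Delta_c(\mu)\ge2\epsilon(3pK)^{-a}R^{-2}\,Eu_R(\mu+V)\sum c_i>0 \tag{4.5}$$

for all $\mu$ and all $c\in\mathcal C_r(K)$. On the cube, $u_R(\mu+V)\ge\prod_j\{1+(1+|V_j|)^2\}^{-1}$. This proves (a).

*Proof of (b):* Fix the last $p-r$ means, and replace $\delta_1,\dots,\delta_r$ by their conditional expectations given $X_1,\dots,X_r$. This preserves their biases and does not decrease $\Delta_1,\dots,\Delta_r$. Since $\mathcal C_r(K)$ contains the corresponding $r$-dimensional class, padded with zeros, we may suppose that $p=r$.

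Let $\delta$ be safe, and suppose that $\sum\Delta_i\ge p\gamma\ge0$ on the cube. There $u_R\ge2^{-p}$, and everywhere $\sum\Delta_i\ge0$. Hence

$$p\gamma R^p\le\int u_R\sum\Delta_i\le I(R,\dots,R).$$

If $K\ge2p$, apply Proposition 4 with $\lambda=0$ and $\rho=R$. If $K<2p$, apply (3.7) to the middle expression. In either case $\gamma\le2\kappa_0(2p/K)^aR^{-2}$, as required.

*Proof of (c):* If $S$ and $K'$ exist, use (4.4) with $r=3$ on the coordinates in $S$, and leave the others unchanged. By (4.5), $\delta_0$ is inadmissible.

Suppose they do not exist, and let $\delta$ be safe. Let $S$ be the set of $i$ such that $c_i>0$ for some $c\in\mathcal C$ and $h_i$ is not zero almost everywhere. For $i\notin S$ we have $c_i\Delta_i\equiv0$ for all $c\in\mathcal C$. It therefore suffices to show that $S$ is empty.

Assume it is not. For $i\in S$, safety and the bounds $\Delta_j\le1$ show that $\Delta_i$ is bounded. By hypothesis, some limit $\bar c$ of vectors $c_S/c_S^{(1)}$ has at most two nonzero coordinates. Relabel so that $1\in S$, $\bar c_1=1$ and $\bar c_i=0$ for $i>2$. Then $\sum\bar c_i\Delta_i\ge0$, where this and the following sums run over the support of $\bar c$.

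Take $s=(L,L,1,\dots,1)$ and let $L\to\infty$. The functions $B_s$ increase to

$$B_\infty(x)=\prod_{j\ge3}E\{1+(x_j-Z_j)^2\}^{-1}\in(0,1].$$

By (3.6) and (3.7), $\sum\bar c_i\int h_i^2B_s\le4\kappa_0$. Hence $h_iB_\infty^{1/2}$ is square integrable when $\bar c_i>0$.

For these $i$, the functions $J_{i,s}B_\infty^{-1/2}$ are bounded in $L^2$ by (3.7). They are at most $2/L$ in absolute value by (3.8). So they tend weakly to zero, and $\int h_iJ_{i,s}\to0$. Now (3.6) gives

$$0\le\lim_{L\to\infty}\int u_s\sum\bar c_i\Delta_i=-\sum\bar c_i\int h_i^2B_\infty .$$

Thus $h_1=0$ almost everywhere, which contradicts $1\in S$. ∎

## 5. IMPROVEMENT AT A SINGLE POINT

One might hope to gain much more by concentrating the improvement at one value of $\mu$. For normal errors this gains exactly the square root of a logarithm. Here and in the appendix, $\lesssim$ denotes inequality up to a factor depending only on $p$.

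**Theorem 2:** Let the errors be independent standard normal, and let $3\le r\le p$ and $K\ge1$. Then

$$K^{-a_r}(\log2K)^{1/2}\ \lesssim\ G(\mathcal C_r(K),0)\ \lesssim\ K^{-a_r}(\log2K)^{1/2}.$$

Moreover, every estimator which is safe for $\mathcal C_r(K)$ satisfies, for all $i$ and $\mu$,

$$|E_\mu\delta_i-\mu_i|\lesssim K^{-a_r},\qquad \Delta_i(\mu)\lesssim K^{-a_r}(\log2K)^{1/2}. \tag{5.1}$$

*Proof:* We prove the lower bound here. Take $R=1$ and $\epsilon=1/10$ in (3.2), so that $f_1=(3pK)^{-a}/10\le1/90$. Proposition 2 gives

$$\sum c_i(2\partial_iH_i-2H_i^2)\ge2f_1u_1\sum c_i,\qquad c\in\mathcal C_r(K). \tag{5.2}$$

Let $n$ be the largest integer with $2f_1e^{3n^2}\le1$. Then $n\ge1$ and $(\log2K)^{1/2}\lesssim n$. Put

$$\chi(x)=e^{-x^2/2}\sum_{k=1}^n\Big(1-\frac kn\Big)\frac{e^{k^2}\sin2kx}{k},\qquad F(t)=\sum_{k=1}^n\Big(1-\frac kn\Big)\frac{\sin kt}{k}.$$

Then $\chi^2\le e^{3n^2}q_1$, and a Gaussian integration gives

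$$E\chi(t+Z_1)=2^{-1/2}e^{-t^2/4}F(t).$$

The function $1+2F'$ is Fejér's kernel, so $F'\ge-1/2$ and $F'(0)=(n-1)/2$. Since $F$ vanishes at the multiples of $\pi$, it follows that $|F|\le\pi/2$. Also $Eq_1(t+Z_1)\ge1/(2+t^2)$. Hence there is an absolute constant $\gamma\in(0,1]$ such that

$$2\gamma\,E\chi'(t+Z_1)\ge-Eq_1(t+Z_1)\quad\text{for all }t .$$

Now take

$$h_i(x)=H_i(x)+\gamma f_1\chi(x_i)\prod_{j\ne i}q_1(x_j).$$

By the choice of $n$, $h_i^2\le2H_i^2+f_1u_1$. Stein's identity and (5.2) give

$$\Delta_c(\mu)\ge f_1\,Eu_1(\mu+Z)\sum c_i\Big\{1+2\gamma\frac{E\chi'(\mu_i+Z_i)}{Eq_1(\mu_i+Z_i)}\Big\}.$$

The expression in braces is nonnegative, so the estimator is safe. At $\mu=0$ it is at least $1+\gamma(n-1)/\sqrt2$. This proves the lower bound.

The upper bound follows from (5.1), which is proved in the appendix.

## 6. GENERALIZATIONS

Brown [5, Section 6, Remark 4] considers unknown variances which are estimated with sufficiently many degrees of freedom, and notes that the number required is unclear. The functions (3.2) give a bound which does not depend on $K$ or $p$. Weighting by reciprocal variance estimates, as in part (b) below, was used for a single loss by Berger and Bock [1].

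**Theorem 3:** Let $X_i\sim N(\mu_i,\sigma_i^2)$ and $S_i^2\sim\sigma_i^2\chi^2_{\nu_i}/\nu_i$ be mutually independent, with all $\mu_i$ and $\sigma_i>0$ unknown. Let $3\le r\le p$ and $K\ge1$. In each of the following cases, one estimator has strictly smaller risk than $\delta_0$ for all $\mu$, all $\sigma$ and all $c\in\mathcal C_r(K)$:

(a) the loss is $\sum c_i(\delta_i-\mu_i)^2/\sigma_i^2$, and every $\nu_i\ge1$;

(b) the loss is $\sum c_i(\delta_i-\mu_i)^2$, and every $\nu_i\ge3$.

*Proof:* Construct $H$ with $R=1$, $\epsilon=1/5$, and $MK$ in place of $K$, where $M\ge1$ is chosen below. Let

$$\delta_i=X_i-\omega_iS_iH_i(X_1/S_1,\dots,X_p/S_p).$$

In case (a) take $\omega_i=1$ and $d_i=1$. In case (b) take $\omega_i=(\min_jS_j^2)/S_i^2$ and $d_i=(\min_j\sigma_j^2)/\sigma_i^2$.

Put $Y_i=X_i/\sigma_i$, $v_i=S_i/\sigma_i$, and $\Delta_i=1-E(\delta_i-\mu_i)^2/\sigma_i^2$. Write $Y/v$ for the coordinatewise quotient. Apply Stein's identity conditionally on $v$. By (3.3) and $\omega_i\le1$,

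$$\Delta_i\ge E\big[\omega_i\{2P_i(Y/v)-(2+v_i^2)N_i(Y/v)\}\big].$$

For every word $w$,

$$\prod_j\min(1,v_j^2)\le U_w(y/v)/U_w(y)\le\prod_j\max(1,v_j^2).$$

In case (b), $\omega_i/d_i$ lies between $(\min_jv_j^2)/v_i^2$ and $(\max_jv_j^2)/v_i^2$, and $Ev_i^{-2}<\infty$. Since $Y$ and $v$ are independent, in either case there are constants $0<\alpha\le\beta<\infty$, depending only on $\nu_1,\dots,\nu_p$, such that

$$\Delta_i/d_i\ge2\alpha EP_i(Y)-3\beta EN_i(Y).$$

Choose $M=\beta/\alpha$. Then (3.4) gives $\sum c_i\Delta_i/d_i>0$. In both cases the saving in risk is a positive multiple of this sum. ∎

## 7. REMARKS

The bounds in Theorem 1 have the exact order in $K$ and $R$, and those in Theorem 2 the exact order in $K$, for fixed $p$ and fixed error distributions. We have not tried to optimize the constants or their dependence on $p$, and we do not claim that the estimators constructed here are themselves admissible.

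For a proper subclass of $\mathcal C_r(K)$ the improvement may exceed the order in Theorem 1(a). In particular, a class with unequal bounds $c_i\le K_{ij}c_j$, $K_{ij}\ge1$, lies between $\mathcal C_p(\min_{i\ne j}K_{ij})$ and $\mathcal C_p(\max_{i\ne j}K_{ij})$. Our results determine the order of its improvement when the $K_{ij}$ are comparable, and only bracket it otherwise.

## APPENDIX: PROOF OF THEOREM 2, COMPLETED

As in the proof of Theorem 1(b), we may suppose that $p=r$. By (4.1), $Q_i\le2p+4$. Thus (5.1) is immediate if $K<2pe$. Assume that $\Gamma=K/(2p)\ge e$, and put $\eta=\Gamma^{-a}$.

Let $b(\mu)=Eh_1(\mu+Z)$. Differentiating the normal density shows that $b$ is smooth and that

$$\Delta_1=2\partial_1b-Q_1. \tag{A.1}$$

With the Cauchy–Schwarz inequality, it also shows that $b$ and its second derivatives are $\lesssim Q_1^{1/2}$ in absolute value.

The set of safe estimators is preserved by translations, by permutations of the coordinates, and by $h(x)\mapsto-h(-x)$. So the first part of (5.1) will follow from $b(0)\lesssim\eta$, and the second from $\partial_1b(0)\lesssim\eta\{\log(1/\eta)\}^{1/2}$.

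*The bias:* Write $\mu=(t,y)$, where $y$ has $p-1$ coordinates, and let

$$\bar Q(t)=\int Q_1(t,y)\prod_jq_1(y_j)\,dy\lesssim1 .$$

Let $\phi$ be the standard normal density. For $|y_j|\le1$,

$$\phi(x-y_j)\lesssim(2+x^2)^{-1}\le\int\phi(x-z)q_1(z)\,dz .$$

Hence $Q_1(t,y)\lesssim\bar Q(t)$ when $\max|y_j|\le1$.

Take $s=(1/\eta,1,\dots,1)$. By (3.7), (4.1), and Proposition 4 with $\lambda=\rho=1$,

$$\int_0^{1/\eta}\bar Q(t)\,dt\le2\int u_sQ_1\le4\{\kappa_0\eta+I(s)/K\}\lesssim\eta. \tag{A.2}$$

Let $\rho_k=2^{-k}$ and $T_k=\rho_k^3/\eta$ for $0\le k\le n$, where $n$ is now the largest integer with $\rho_n^2\ge\eta$. By (A.2) we can choose $t_k\in[T_k/2,T_k]$ with $\bar Q(t_k)\lesssim\eta^2\rho_k^{-3}$. These points decrease with $k$. Put $t_{n+1}=0$.

Let $b_k(t)$ be the average of $b(t,y)$ over $\max|y_j|\le\rho_k$. The linear terms in Taylor's formula average to zero, so

$$|b_k(t)-b(t,0)|\lesssim\rho_k^2\,\bar Q(t)^{1/2}.$$

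Also $|b_k(t)|\lesssim\bar Q(t)^{1/2}$ and $\rho_n^2<4\eta$. Consequently

$$|b(0)-b_n(0)|\lesssim\eta,\qquad |b_0(t_0)|\lesssim\eta,\qquad |b_k(t_k)-b_{k-1}(t_k)|\lesssim\eta\rho_k^{1/2}\quad(1\le k\le n). \tag{A.3}$$

By (A.1) and (4.1), $2\partial_1b\ge-D/K$. Therefore

$$b_k(t_{k+1})-b_k(t_k)\lesssim K^{-1}\rho_k^{1-p}\,I(T_k,\rho_k,\dots,\rho_k),\qquad0\le k\le n .$$

Apply Proposition 4 with $\rho=\rho_k$ and $\Gamma^{\lambda a}=\rho_k^2/\eta$. This is permitted because $\eta\le\rho_k^2\le1$. Since $\Gamma^\lambda=\Gamma\rho_k^{2/a}$, we obtain

$$b_k(t_{k+1})-b_k(t_k)\lesssim\eta\,\rho_k^{2/a-1}. \tag{A.4}$$

Now write

$$b(0)=\{b(0)-b_n(0)\}+\sum_{k=0}^n\{b_k(t_{k+1})-b_k(t_k)\}+\sum_{k=1}^n\{b_k(t_k)-b_{k-1}(t_k)\}+b_0(t_0).$$

Because $a<2$, the bounds (A.3) and (A.4) form convergent geometric series. Thus $b(0)\lesssim\eta$, and by the symmetries noted above, $|b(\mu)|\lesssim\eta$ for all $\mu$.

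*The derivative:* The function $t\mapsto b(t,0)$ is a Gaussian convolution, and so extends to an entire function $\psi$. Since $|\phi(x-t-iv)|=e^{v^2/2}\phi(x-t)$ and $Q_1\lesssim1$, we have $|\psi(t+iv)|\lesssim e^{v^2/2}$.

Let $v_0=\{\log(1/\eta)\}^{1/2}\ge1$. Then $|\psi|\lesssim\eta$ on the real axis, and $|\psi|\lesssim\eta^{-1/2}$ on the lines $v=\pm v_0$. Hadamard's three-lines theorem gives

$$|\psi(t+iv)|\lesssim\eta\,e^{3v_0|v|/2},\qquad|v|\le v_0 .$$

Cauchy's estimate on the circle of radius $1/v_0$ about the origin yields $|\psi'(0)|\lesssim\eta v_0$. By (A.1), $\Delta_1(0)\le2\psi'(0)$. This proves (5.1), and with it Theorem 2. ∎
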